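# Conditional distribution functions for functional responses: minimax rates and the role of Gaussianity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distribution function of a random curve assigns to each band, with arbitrary lower and upper limits, the probability that the curve stays inside it. We determine how well its conditional version can be estimated, uniformly over all bands. We consider a fixed interior value of a $p$-dimensional predictor and a regression relation of smoothness $\beta\le2$. Responses are fully observed on $[0,1]^d$, with exponentially integrable $\alpha$-Hölder norms and variances bounded away from zero. For Gaussian responses whose standardized bivariate moments are smooth in the predictor, the minimax rate is $n^{-\beta/(2\beta+p)}$ for every $\alpha>0$ and every $d$. This is the rate for a scalar response, with no logarithmic loss, and local Fréchet regression attains it. Without Gaussianity, we assume that band probabilities are smooth in the predictor and Lipschitz in the limits. The scalar rate then persists if $\min(\alpha,2)>d$. Otherwise the minimax rate is $n^{-1/(1+d/\min(\alpha,2)+p/\beta)}$ up to logarithms, even for log-concave responses. These rates also bound the conditional coverage error of data-dependent prediction bands.

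## 1 | INTRODUCTION

For a scalar response $Y$ and a predictor $X\in\mathbb R^p$, the conditional distribution function can be estimated at the same rate as the conditional mean (Hall et al., 1999; Stone, 1980), and prediction intervals can be read off from it. For functional responses, Chen and Müller (2014) and Fan and Müller (2022) make the problem tractable by assuming that $\mathcal L(Y|X)$ is Gaussian. Fan and Müller point to the lack of distribution and quantile functions in function space as the obstacle. For paths of smoothness $\alpha>2$, their local estimator converges in Wasserstein distance at rate $n^{-(\alpha-2)/(10\alpha)}$, and their coverage result for prediction bands is one-sided and has no rate. Other approaches include random forests (Kundu & Linero, 2026) and conformal bands with marginal coverage (Diquigiovanni et al., 2021). Two questions remain. Is the functional problem harder than the scalar one, and when is Gaussianity needed?

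We answer both for the probabilities $P(l(t)\le Y(t)\le u(t)\text{ for all }t\mid X=x)$, with the error measured uniformly over all functions $l$ and $u$. These probabilities determine the conditional law, and they are exactly what prediction bands require. Under the regularity conditions of Section 3, which include regression smoothness $\beta\le 2$, the answers are as follows. A Gaussian response is no harder than a scalar one, however small its Hölder exponent. A non-Gaussian curve is no harder if it has more than one derivative, and is polynomially harder if it has fewer. On domains of dimension three or more, no amount of path smoothness replaces Gaussianity. Log-concavity does not improve the exponent in any of these cases.

One-sided band probabilities appear in the half-region depth of López-Pintado and Romo (2011). Kuelbs and Zinn (2015) proved limit theorems for their empirical versions, uniformly over prescribed families of limits that satisfy compactness or entropy conditions. Our upper bound without Gaussianity uses their combination of bracketing and anti-concentration, but places no restriction on the limits. The threshold that we find parallels the classical ones for convex sets and lower layers (Dudley, 1982).

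For Gaussian vectors, the closest results are comparison inequalities over rectangles, due to Fang et al. (2023) and Lopes and Masini (2026), with a sharpened form in Proposition 5 of *Intrinsic geometry* (2026). They involve the largest relative error in the variance of a combination of two coordinates. For the sample covariance of a rough process, such as the Ornstein–Uhlenbeck process, this error is infinite. Discretizing first leaves a factor $(\log n)^{1/2}$, and so gives neither the exact rate nor tightness. We remove this factor by chaining over grids, using the fact that the second derivative of a rectangle probability is concentrated on the leading principal components.

Section 2 introduces the target and the estimators. The results are stated in Section 3, illustrated in Section 4 and discussed in Section 5. All proofs are in the Appendix.

## 2 | CONDITIONAL DISTRIBUTION ESTIMATION

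### 2.1 | Distribution functions of random curves

We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of $(X,Y)$, where $Y$ is a continuous function on $\mathcal T=[0,1]^d$. Write $P_z=\mathcal L(Y|X=z)$, with mean $\mu_z$ and covariance $C_z$. The target is $P_x$ for a fixed $x$.

For arbitrary $l,u:\mathcal T\to[-\infty,\infty]$ and $\varepsilon\in\mathbb R$, define the bands
$$B=[l,u]=\{y\in C(\mathcal T):l\le y\le u\},\qquad B^\varepsilon=[l-\varepsilon,u+\varepsilon].$$
The class $\mathcal B$ of all bands is closed under intersections and generates the Borel sets. Hence the Kolmogorov distance
$$d_K(P,Q)=\sup_{B\in\mathcal B}|P(B)-Q(B)|$$
is a metric. For laws on Hölder paths it suffices to use bands given by finitely many rational constraints, so that the losses below are measurable.

### 2.2 | Two estimators

Let $n_h$ be the number of predictors with $|X_i-x|\le h$, and let $\bar X$ and $\hat\Sigma_X$ be their empirical mean and covariance. These observations receive the local linear weights
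$$w_i=n_h^{-1}\{1+(X_i-\bar X)^T\hat\Sigma_X^{-1}(x-\bar X)\},$$
and all others receive weight zero. Put
$$\hat\mu=\sum_iw_iY_i,\qquad\hat C=\sum_iw_i(Y_i-\hat\mu)\otimes(Y_i-\hat\mu).$$
These are local Fréchet estimates (Fan & Müller, 2022; Petersen & Müller, 2019), with the uniform kernel and with residuals centered at the fitted mean at $x$. Writing $\mathcal G(\mu,C)$ for a Gaussian law, our estimators are
$$\hat P_G=\mathcal G(\hat\mu,\hat C),\qquad\hat P_E(B)=\sum_iw_i1\{Y_i\in B\}.$$
In the unlikely event that some weight is negative or undefined, both are set equal to the point mass at zero.

### 2.3 | Prediction bands

A band with bounded measurable limits $l\le u$ has width $|B|=\int_{\mathcal T}(u-l)$. For a level $q\in(0,1)$, let $W(P,q)=\inf\{|B|:P(B)\ge q\}$. Given an estimate $\hat P$, we consider any band $\hat B$ with
$$\hat P(\hat B)\ge q,\qquad|\hat B|\le W(\hat P,q)+1/n.\tag{1}$$
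The entire shape of this band is chosen from the data, which is why uniformity over $\mathcal B$ is needed.

## 3 | ASYMPTOTIC PROPERTIES

Fix $\alpha>0$, $\beta\in(0,2]$ and $L>0$. Let $\|\cdot\|_\alpha$ be the Hölder norm, with $\alpha=1$ corresponding to Lipschitz functions. Call $f$ *$(\beta,L)$-smooth* if, for some vector $b$ with $|b|\le L$,
$$|f(z)-f(x)-b^T(z-x)|\le L|z-x|^\beta\quad\text{whenever }|z-x|\le1.$$

A *functional* is a finite linear combination of the evaluations $\delta_t(y)=y(t)$. It is *two-point* if it has the form $a\delta_s+b\delta_t$. A kernel $\Sigma(s,t)$ extends to a bilinear form on functionals, and we write $\Sigma(\ell)=\Sigma(\ell,\ell)$. Our assumptions are the following.

**(D0)** $X$ has a fixed density that is continuous and positive at $x$.

**(A1)** $E\{\exp(\|Y\|_\alpha/L)\mid X=z\}\le2$ for all $z$, and $C_x(t,t)\ge1/L$ for all $t$.

**(A2)** For every two-point $\ell$ and $j=1,2$, the function $z\mapsto E\{\ell(Y-\mu_x)^j\mid X=z\}$ is $(\beta,LC_x(\ell)^{j/2})$-smooth.

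**(A3)** For every band $B$, the function $z\mapsto P_z(B)$ is $(\beta,L)$-smooth, and $P_z(B^\varepsilon\setminus B)\le L\varepsilon$ for all $z$ and $\varepsilon>0$.

Assumption (A2) involves only bivariate marginals. For a scalar response, (A3) amounts to a smooth conditional distribution function with a bounded density. No lower bounds on eigenvalues or eigengaps are imposed.

We assume (D0) throughout. Let $\mathfrak P$ be the class of families $(P_z)$ that satisfy (A1)–(A3). Let $\mathfrak G\subset\mathfrak L\subset\mathfrak P$ be the subclasses in which all $P_z$ are Gaussian and log-concave, respectively. The minimax risk of a class $\mathfrak M$ is
$$R_n(\mathfrak M)=\inf_{\hat P}\sup_{\mathfrak M}E\,d_K(\hat P,P_x).$$
For the lower bounds, $L$ is taken to exceed a constant $L_0(\alpha,d)$. Constants in $\lesssim$ and $\asymp$ depend only on $\alpha,\beta,d,p,L$ and the law of $X$.

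The main step in the Gaussian case is the following bound, in which $\|\cdot\|_{\psi_2}$ is the subgaussian norm.

**Proposition 1.** *Let $U_1,\dots,U_n$ be independent processes on $\mathcal T$, and let $w_i\in[0,1/N]$ be fixed weights with sum one. Put*
$$\Gamma_i=E(U_i\otimes U_i),\qquad\Gamma=\sum_iw_i\Gamma_i,\qquad S=\sum_iw_iU_i\otimes U_i.$$
*Suppose that $E\|U_i\|_\alpha^4\le L$ for some $\alpha\in(0,1]$ and that $\Gamma(t,t)\ge1/L$. Suppose also that $\|\ell(U_i)\|_{\psi_2}^2\le L\Gamma_i(\ell)$ for all functionals, and that $\Gamma_i(\ell)\le L\Gamma(\ell)$ for all two-point functionals. Then*
$$E\,d_K\{\mathcal G(0,S),\mathcal G(0,\Gamma)\}\lesssim N^{-1/2}.$$

With equal weights, this is also a root-$n$ bound for the Gaussian multiplier bootstrap over all bands. In regression it leads to the exact minimax rate.

**Theorem 1.** *If all $P_z$ are Gaussian, (A1) and (A2) hold, and $h=n^{-1/(2\beta+p)}$, then*
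$$E\,d_K(\hat P_G,P_x)\lesssim n^{-\beta/(2\beta+p)}.$$
*Moreover, $R_n(\mathfrak G)\asymp n^{-\beta/(2\beta+p)}$ for every $\alpha>0$ and $d\ge1$.*

The same argument gives a counterpart of Donsker's theorem.

**Theorem 2.** *Fix a Gaussian family that satisfies (A1) and (A2), with $C_x$ nonsingular on every finite subset of $\mathcal T$. If $nh^p\to\infty$ and $nh^{p+2\beta}\to0$, then $n_h^{1/2}(\hat P_G-P_x)$ converges weakly in $\ell^\infty(\mathcal B)$ to a tight centered Gaussian process.*

Without Gaussianity, the relevant exponents are
$$\gamma=\frac d{\min(\alpha,2)},\qquad r=\frac1{1+\max(1,\gamma)+p/\beta}.$$
Note that $r=\beta/(2\beta+p)$ exactly when $\gamma\le1$.

**Proposition 2.** *Under (A1) and (A3), for each $\varepsilon\in(0,1/2]$ there are $\exp[O\{(\varepsilon^{-1}\log\varepsilon^{-1})^\gamma\}]$ pairs of Borel sets $A^-\subset A^+$ with $\sup_zP_z(A^+\setminus A^-)\lesssim\varepsilon$, such that every band satisfies $A^-\subset B\subset A^+$ for one of the pairs.*

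**Theorem 3.** *If $\min(\alpha,2)>d$, then*
$$R_n(\mathfrak L)\asymp R_n(\mathfrak P)\asymp n^{-\beta/(2\beta+p)}.$$
*If $\min(\alpha,2)\le d$, then*
$$n^{-r}(\log n)^{-2}\lesssim R_n(\mathfrak L)\le R_n(\mathfrak P)\lesssim n^{-r}(\log n)^{\gamma+1}.$$
*Both upper bounds are attained by $\hat P_E$ with $h=n^{-r/\beta}$, and neither requires (A2).*

The classes $\mathfrak G$ and $\mathfrak L$ share all their regularity conditions. The polynomial gap between their risks when $\min(\alpha,2)<d$ is therefore due to Gaussianity alone.

Our last result carries the upper bounds over to prediction bands. Here constants may also depend on $q$.

**Theorem 4.** *Assume (A1) and let $D_n=d_K(\hat P,P_x)$. The band in (1) has conditional coverage $P_x(\hat B)\ge q-D_n$, and $|P_x(\hat B)-q|\le D_n$ if $\hat P(\hat B)=q$. If $P_x$ is log-concave and $D_n\le(1-q)/2$, then*
$$|\hat B|-W(P_x,q)\lesssim D_n+1/n.$$

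## 4 | EXAMPLES

Let $d=1$, and let $P_z$ be Gaussian with covariance $\sigma^2(z)\exp\{-a(z)|s-t|\}$. Suppose that $\sigma$ and $a$ are bounded away from zero, and that $\sigma$, $a$ and $(z,t)\mapsto\mu_z(t)$ are bounded with three bounded derivatives. Then (A1) holds for every $\alpha<1/2$, with a suitable $L$.

To check (A2), note that $Y(s)+Y(t)$ and $Y(s)-Y(t)$ are conditionally uncorrelated. The sum has variance of order one. The difference has variance of order $|s-t|$, and the $z$-derivatives of its mean and variance are $O(|s-t|)$. Thus (A2) holds with $\beta=2$. For $p=1$, Theorems 1 and 4 give bands whose undercoverage and excess width are both $O_p(n^{-2/5})$, although the paths are nowhere differentiable.

The second part of (A3) holds whenever $Y$ contains an independent random intercept with a bounded density, as in Kuelbs and Zinn (2015). Table 1 compares the exponents.

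**TABLE 1** Minimax exponents for $p=1$ and $\beta=2$. An asterisk means up to logarithmic factors.

| Response | Gaussian | Log-concave or general |
|---|---|---|
| Curves, $\alpha>1$ | 2/5 | 2/5 |
| Curves, $\alpha=1/2$ | 2/5 | 2/7* |
| Surfaces, $\alpha\ge2$ | 2/5 | 2/5* |
| Three-dimensional images, $\alpha\ge2$ | 2/5 | 1/3* |

## 5 | DISCUSSION

Under our assumptions, the infinite dimension of the response does not by itself slow down the estimation of conditional distribution functions. For curves as smooth as those considered by Fan and Müller (2022), the scalar rate requires no Gaussian model. For rough curves and three-dimensional images, a Gaussian model improves the rate by a power of $n$.

Several questions are left open. The proof of Theorem 1 uses nonnegative weights, which confines it to interior points and to $\beta\le2$. We have not determined the logarithmic factors in Theorem 3, in particular at the threshold $\gamma=1$. Noisy or sparse measurements of the curves are not covered.

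## APPENDIX: PROOFS

We may take $n$ and $N$ to be large. For matrices, $\langle D,H\rangle=\sum_{j,k}D_{jk}H_{jk}$ and $D(\ell)=\ell^TD\ell$. We use Dudley's entropy bound and Bernstein's inequality in their standard forms (Vershynin, 2018).

### A.1 | Faces of a rectangle

The next lemma is proved by the method of disjoint normal cones of Nazarov (2003), which Fang et al. (2023) applied to faces of higher codimension. Parts (i) and (iii) are versions of the known anti-concentration and comparison inequalities. Part (iv) supplies the gain needed for chaining.

**Lemma 1.** *Let $V\sim N(0,\Sigma)$ in $\mathbb R^m$ have density $\varphi$, with $\Sigma_{jj}\asymp1$, and put $M^2=E(1+|V|_\infty)^2$. For a closed rectangle $R$, possibly unbounded, let $H=H(\Sigma,R)=\int_R\nabla^2\varphi$.*

*(i) $P(V\in R^\varepsilon\setminus R)\lesssim M\varepsilon$ for $\varepsilon>0$.*

*(ii) If $(Z,V)$ is centered Gaussian and $D_{jk}=\operatorname{Cov}(Z_j,V_k)$, then $|\langle D,H\rangle|\lesssim M(E|Z|_\infty^2)^{1/2}$.*

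*(iii) If $|D(\ell)|\le\xi\Sigma(\ell)$ for all two-point $\ell$, then $|\langle D,H\rangle|\lesssim M^2\xi$.*

*(iv) Let $0\preceq\Psi\preceq\Sigma$ and $\Psi_{jj}\lesssim\eta^2\le1$. If $|D(\ell)|\le\xi\{\Sigma(\ell)\Psi(\ell)\}^{1/2}$ for all two-point $\ell$, then $|\langle D,H\rangle|\lesssim\xi\eta^{1/2}\log(2m)$.*

*Proof.* Rescale so that $\Sigma_{jj}=1$. We may assume that $R$ has interior points. Let $F_a$ be its facets, with outer unit normals $\nu_a$. For facets that belong to different coordinates, put
$$\rho_{ab}=\nu_a^T\Sigma\nu_b,\qquad\vartheta_{ab}=\arccos\rho_{ab},\qquad\omega_{ab}=\int_{F_a\cap F_b}\varphi.$$
Sums involving $\omega_{ab}$ run over unordered pairs of this kind.

Consider the points $y'=y+\Sigma\nu$, where either $y\in F_a$ and $\nu=\lambda\nu_a$, or $y\in F_a\cap F_b$ and $\nu=\lambda\nu_a+\lambda'\nu_b$, with $\lambda,\lambda'>0$. The point $y$ is the projection of $y'$ onto $R$ in the inner product given by $\Sigma^{-1}$. These parametrizations are therefore injective and have disjoint images. Their Jacobians are $1$ and $1-\rho_{ab}^2$, and
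$$\varphi(y')=\varphi(y)\exp\{-\nu^Ty-\Sigma(\nu)/2\}.$$

Let $\Lambda(y)=1+|y|_\infty$ and restrict to $\lambda,\lambda'\le1/\Lambda(y)$. Then $\varphi(y')\ge e^{-4}\varphi(y)$ and $\Lambda(y')\ge\Lambda(y)/3$. Let $g$ be a seminorm or the constant 1, and put $\bar g=\{Eg(V)^2\}^{1/2}$. Since $\Sigma\nu_a=E(V\nu_a^TV)$, we have $g(y)\le g(y')+\bar g$ in the first parametrization. Integrating $\Lambda(g+\bar g)\varphi$ over the images of the first kind, and $\Lambda^2\varphi$ over those of the second, gives
$$\sum_a\int_{F_a}g\varphi\lesssim M\bar g,\qquad\sum(1-\rho_{ab}^2)\omega_{ab}\lesssim M^2.\tag{2}$$

Next let $\Lambda_2(y)=1+\max\{|\ell^Ty|:\ell\text{ two-point},\ \Sigma(\ell)=1\}$, so that $M^2\le E\Lambda_2(V)^2\lesssim\log(2m)$. In the second parametrization, restrict instead to $\Sigma(\nu)\le\Lambda_2(y)^{-2}$. This set of $(\lambda,\lambda')$ has area $\vartheta_{ab}/\{2\Lambda_2(y)^2\sin\vartheta_{ab}\}$. On it, $\varphi(y')\ge e^{-2}\varphi(y)$ and $\Lambda_2(y')\ge\Lambda_2(y)/2$. Integrating $\Lambda_2^2\varphi$ gives
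$$\sum\omega_{ab}\vartheta_{ab}\sin\vartheta_{ab}\lesssim\log(2m).\tag{3}$$

Part (i) follows by differentiating in $\varepsilon$ and using (2) with $g=1$.

For (ii), write $E(Z|V)=AV$, so that $D=A\Sigma$. The divergence theorem gives
$$\langle A\Sigma,H\rangle=-\sum_a\int_{F_a}\nu_a^TAy\,\varphi(y).$$
Now apply (2) with $g(y)=|Ay|_\infty$, followed by Jensen's inequality.

For (iii) and (iv) we may symmetrize $D$. Let $A=\operatorname{diag}(D_{jj})$. The matrix $D-A\Sigma$ has zero diagonal, so integrating the mixed derivatives gives
$$\langle D-A\Sigma,H\rangle=\sum\omega_{ab}\big[2\nu_a^TD\nu_b-\rho_{ab}\{D(\nu_a)+D(\nu_b)\}\big].$$
Let $\varsigma_{ab}=1$ if $\rho_{ab}\ge0$ and $\varsigma_{ab}=-1$ otherwise, and put $\ell_{ab}=\nu_a-\varsigma_{ab}\nu_b$. The bracket equals
$$-\varsigma_{ab}D(\ell_{ab})+\varsigma_{ab}(1-|\rho_{ab}|)\{D(\nu_a)+D(\nu_b)\}.$$
Also $\Sigma(\ell_{ab})=2(1-|\rho_{ab}|)\le2\sin^2\vartheta_{ab}$. By (2) and (ii),
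$$\langle D,H\rangle=-\sum\varsigma_{ab}\omega_{ab}D(\ell_{ab})+O\big(M^2\max_j|D_{jj}|\big),\qquad\sum\omega_{ab}\Sigma(\ell_{ab})\lesssim M^2.\tag{4}$$
This proves (iii).

For (iv), the vector $Z=\Psi\Sigma^{-1}V$ has covariance at most $\Psi$. Thus (ii) gives $|\langle\Psi,H\rangle|\lesssim\eta\log(2m)$. Moreover,
$$\Psi(\ell_{ab})\lesssim\min(\eta^2,\sin^2\vartheta_{ab})\le\eta\sin\vartheta_{ab}.$$
By (3), the pairs with $\rho_{ab}<0$ therefore contribute $O\{\eta\log(2m)\}$ to $\sum\omega_{ab}\Psi(\ell_{ab})$. Applying (4) to $\Psi$ controls the remaining pairs, so that
$$\sum\omega_{ab}\Psi(\ell_{ab})\lesssim\eta\log(2m).$$
Finally, apply (4) to $D$, using the Cauchy–Schwarz inequality and $|D_{jj}|\lesssim\xi\eta$. ∎

### A.2 | From rectangles to bands

In Sections A.2–A.4 we take $\alpha\le1$, which loses no generality. Call a covariance kernel *regular* if $\Sigma(t,t)\asymp1$ and $\Sigma(\delta_s-\delta_t)\lesssim|s-t|^{2\alpha}$. Convex combinations of regular kernels are regular.

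For $k\ge1$, let $\mathcal T_k=\mathcal T\cap2^{-k}\mathbb Z^d$, and let $\pi_kt$ be a point of $\mathcal T_k$ nearest to $t$. For $B=[l,u]$, put $B_k=\{y:l\le y\circ\pi_k\le u\}$. This is a band, and it is a rectangle in the coordinates $y|_{\mathcal T_k}$. Set $B_0=\emptyset$.

**Lemma 2.** *For regular $\Sigma,\Sigma'$ and every band $B$:*

*(a) $\mathcal G(0,\Sigma)(B^\varepsilon\setminus B)\lesssim\varepsilon$ for $\varepsilon>0$.*

*(b) $\mathcal G(0,\Sigma)(B\triangle B_k)\lesssim2^{-k\alpha/4}$.*

*(c) If $|\Sigma'(\ell)-\Sigma(\ell)|\le\xi\Sigma(\ell)$ for all two-point $\ell$ on $\mathcal T_k$, then $d_K\{\mathcal G(0,\Sigma'),\mathcal G(0,\Sigma)\}\lesssim\xi+2^{-k\alpha/4}$.*

*Proof.* For $V\sim\mathcal G(0,\Sigma)$, Dudley's bound gives $E\|V\|_\infty^2\lesssim1$ and $E\|V-V\circ\pi_k\|_\infty\lesssim2^{-k\alpha/2}$. On a finite set, singular covariances are handled by adding $\tau I$ and letting $\tau\downarrow0$. This is valid because positive variances make the boundaries of rectangles null sets.

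Since $C(\mathcal T)$ is separable, countably many of the constraints determine both $B$ and $B^\varepsilon$. Hence (a) follows from Lemma 1(i) by a monotone limit.

If $y\in B\triangle B_k$ and $\|y-y\circ\pi_k\|_\infty\le\varepsilon$, then $y\in B^\varepsilon\setminus B^{-\varepsilon}$. Part (a) and Markov's inequality with $\varepsilon=2^{-k\alpha/4}$ give (b).

For (c) we may assume $\xi\le1/2$. Put $\Sigma_\theta=(1-\theta)\Sigma+\theta\Sigma'+\tau I$ on $\mathcal T_k$. The heat equation for the Gaussian density (Plackett, 1954) gives
$$\frac d{d\theta}\mathcal G(0,\Sigma_\theta)(R)=\frac12\langle\Sigma'-\Sigma,H(\Sigma_\theta,R)\rangle.\tag{5}$$
Apply Lemma 1(iii) with $R=B_k$, and then (b). ∎

### A.3 | Proof of Proposition 1

*Step 1: a good event.* Put $\Delta=S-\Gamma$. For fixed functionals $\ell,\ell'$, the variable $w_i\ell(U_i)\ell'(U_i)$ has subexponential norm $O[w_i\{\Gamma_i(\ell)\Gamma_i(\ell')\}^{1/2}]$. By Bernstein's inequality,
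$$\|\Delta(\ell,\ell')\|_{\psi_1}\lesssim N^{-1/2}\{\Gamma(\ell')\max_i\Gamma_i(\ell)\}^{1/2}.\tag{6}$$

A supremum over the $\Gamma$-unit ball of a space of dimension at most two is controlled by the values on a $\Gamma$-orthonormal basis. Directions with $\Gamma(\ell)=0$ can be ignored, because they vanish almost surely on every $U_i$ with positive weight.

Let $K=\lceil(4/\alpha)\log_2N\rceil$. Let $\Omega_0$ be the event that $\sum_iw_i\|U_i\|_\alpha^2\le1+L^{1/2}$ and that $|\Delta(\ell)|\le\Gamma(\ell)/2$ for all two-point $\ell$ on $\mathcal T_K$. Chebyshev's inequality, (6) and a union bound give $P(\Omega_0^c)\lesssim1/N$.

The kernel $\Gamma$ is regular. On $\Omega_0$ so is $S$, since the lower bound on its diagonal extends from $\mathcal T_K$ to $\mathcal T$ by Hölder continuity. By Lemma 2(b), on $\Omega_0$,
$$\{\mathcal G(0,S)-\mathcal G(0,\Gamma)\}(B)=\sum_{k=1}^KI_k(B)+O(1/N),\tag{7}$$
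where $I_k(B)=\{\mathcal G(0,S)-\mathcal G(0,\Gamma)\}(1_{B_k}-1_{B_{k-1}})$.

*Step 2: principal components.* Let $\kappa=1+d/\alpha$ and $\eta\in(0,1)$. Choose an $\eta^{1/\alpha}$-net $(t_j)$ of $\mathcal T$ with $O(\eta^{-d/\alpha})$ points. Let $(\lambda_a,\psi_a)$ be the eigenvalues and orthonormal eigenvectors of the matrix $\{\Gamma(t_j,t_{j'})\}$. For those $a$ with $\lambda_a\ge\eta^2$, put
$$e_a=\lambda_a^{-1/2}\sum_j\psi_{aj}\delta_{t_j}.$$
These functionals are $\Gamma$-orthonormal, there are $O(\eta^{-\kappa})$ of them, and $\Gamma_i(e_a)^{1/2}\lesssim\eta^{-\kappa}$.

Let $\Pi\ell=\sum_a\Gamma(\ell,e_a)e_a$ and $Q=I-\Pi$. Then
$$\Gamma(Q\ell)\le\Gamma(\ell),\qquad\sup_t\Gamma(Q\delta_t)\lesssim\eta^2.\tag{8}$$
Indeed, $\Gamma(Q\delta_{t_j})=\sum_{\lambda_a<\eta^2}\lambda_a\psi_{aj}^2\le\eta^2$, and regularity extends this bound to all $t$.

*Step 3: splitting the error.* Fix $k\le K$ and take
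$$\eta=2^{-ck},\qquad c=\frac{\alpha}{8\{\kappa(2\kappa+3)+2\}}.$$
Let $e_b',\Pi',Q'$ be the objects of Step 2 for the finer accuracy $\eta^{2\kappa+1}$. Write $\Delta=D_1+D_2+D_3$, where
$$D_1(\ell,\ell')=\Delta(\ell,Q\ell'),\quad D_2(\ell,\ell')=\Delta(Q'\ell,\Pi\ell'),\quad D_3(\ell,\ell')=\Delta(\Pi'\ell,\Pi\ell').$$
With suprema over two-point $\ell$ on $\mathcal T_k$, define
$$\xi_0=\sup_\ell\frac{|\Delta(\ell)|}{\Gamma(\ell)},\qquad\xi_1=\sup_\ell\frac{|\Delta(\ell,Q\ell)|}{\{\Gamma(\ell)\Gamma(Q\ell)\}^{1/2}},$$
$$\xi_2=\sum_a\max_{s\in\mathcal T_k}|\Delta(e_a,Q'\delta_s)|,\qquad\xi_3=\sum_{a,b}|\Delta(e_a,e_b')|.$$
The expected maximum of $2^{O(k)}$ variables is $O(k)$ times their largest $\psi_1$ norm. Hence (6) and Step 2 give
$$E(\xi_0+\xi_1)\lesssim kN^{-1/2},\qquad E\xi_2\lesssim k\eta N^{-1/2},\qquad E\xi_3\lesssim\eta^{-\kappa(2\kappa+3)}N^{-1/2}.\tag{9}$$

*Step 4: interpolation.* Fix a sample in $\Omega_0$. Let $V\sim\mathcal G(0,\Gamma)$, $V'\sim\mathcal G(0,S)$ and a standard normal vector $V''$ be independent. On $\mathcal T_k$, put
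$$V_\theta=(1-\theta)^{1/2}V+\theta^{1/2}V'+\tau^{1/2}V'',\qquad0<\tau\le1/k.$$
Its covariance $\Sigma_\theta$ satisfies $\Sigma_\theta(\ell)\ge\Gamma(\ell)/2$ for two-point $\ell$, and Lemma 1 applies with $M\lesssim1$. Let $H_\theta=H(\Sigma_\theta,B_k)-H(\Sigma_\theta,B_{k-1})$. By (5),
$$I_k(B)=\lim_{\tau\downarrow0}\frac12\int_0^1\langle\Delta,H_\theta\rangle\,d\theta.$$
By Lemma 1(iii), the range $\theta>1-\eta$ contributes $O(\eta\xi_0)$. On the remaining range we treat the three parts of $\Delta$ separately.

For $D_1$, apply Lemma 1(iv) with $\Psi(\ell)=(1-\theta)\Gamma(Q\ell)$, which is admissible by (8). This gives
$$|\langle D_1,H_\theta\rangle|\lesssim(1-\theta)^{-1/2}k\eta^{1/2}\xi_1.$$

For $D_2$, use the standard normal variables $G_a=e_a(V)$ to define
$$Z_s=(1-\theta)^{-1/2}\sum_a\Delta(Q'\delta_s,e_a)G_a.$$
Then $\operatorname{Cov}\{Z_s,V_\theta(t)\}=D_2(s,t)$, and Lemma 1(ii) gives
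$$|\langle D_2,H_\theta\rangle|\lesssim(1-\theta)^{-1/2}\xi_2.$$

For $D_3$, let $G_b'=e_b'(V)$. Gaussian integration by parts gives
$$\langle D_3,H_\theta\rangle=\frac1{1-\theta}\sum_{a,b}\Delta(e_b',e_a)\,E\big[(1_{B_k}-1_{B_{k-1}})(V_\theta)\{G_aG_b'-E(G_aG_b')\}\big].$$
By the Cauchy–Schwarz inequality, this is $O\{\eta^{-1}\xi_3P(V_\theta\in B_k\triangle B_{k-1})^{1/2}\}$. As $\tau\downarrow0$, the probability tends to a limit that is $O(2^{-k\alpha/4})$, by Lemma 2(b).

Integrating over $\theta$ and using dominated convergence, we obtain
$$\sup_B|I_k(B)|\lesssim\eta\xi_0+k\eta^{1/2}\xi_1+\xi_2+\eta^{-1}2^{-k\alpha/8}\xi_3.$$
By (9) and the choice of $c$,
$$E\big\{1_{\Omega_0}\sup_B|I_k(B)|\big\}\lesssim k^22^{-ck/2}N^{-1/2}.\tag{10}$$
The right side is summable in $k$, and (7) completes the proof. ∎

### A.4 | The upper bound in Theorem 1, and Theorem 2

*The weights.* Suppose that $h\to0$ and $nh^p\to\infty$. By (D0), the law of $(X-x)/h$ given $|X-x|\le h$ tends to the uniform law on the unit ball. Hence $n_hw_i\to1$ in probability, uniformly over the window. By Chebyshev's inequality, with probability $1-O\{(nh^p)^{-1}\}$,
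$$0\le w_i\le1/N,\qquad N=n_h/2\asymp nh^p.$$
We condition on such a design and discard the observations outside the window. Since $\sum w_i=1$ and $\sum w_iX_i=x$, every $(\beta,L)$-smooth $f$ satisfies
$$\Big|\sum_iw_if(X_i)-f(x)\Big|\le Lh^\beta.\tag{11}$$

*Proof of the upper bound.* Let $U_i=Y_i-\mu_x$ and $\bar U=\sum_iw_iU_i$, so that $\hat C=S-\bar U\otimes\bar U$. For two-point $\ell$, (A2) and (11) give
$$|\Gamma(\ell)-C_x(\ell)|\le Lh^\beta C_x(\ell),\qquad\Gamma_i(\ell)\lesssim\Gamma(\ell),\qquad|E\ell(\bar U)|\lesssim h^\beta\Gamma(\ell)^{1/2}.$$
Together with (A1) and Gaussianity, this verifies the conditions of Proposition 1, with a larger $L$.

Let $\xi$ be the supremum of $\ell(\bar U)^2/\Gamma(\ell)$ over two-point $\ell$ on $\mathcal T_K$. The process $\bar U$ is Gaussian with $\operatorname{Var}\ell(\bar U)\le\Gamma(\ell)/N$, so
$$E\|\bar U\|_\infty\lesssim h^\beta+N^{-1/2},\qquad E\xi\lesssim h^{2\beta}+K/N.$$
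On $\Omega_0\cap\{\xi\le1/4\}$ the kernel $\hat C$ is regular. The complement of this event has probability $O(h^{2\beta}+K/N)$.

The distance $d_K$ is translation invariant, so it suffices to compare consecutive laws in the chain
$$\mathcal G(\bar U,\hat C),\quad\mathcal G(\bar U,S),\quad\mathcal G(0,S),\quad\mathcal G(0,\Gamma),\quad\mathcal G(0,C_x).\tag{12}$$
By Lemma 2(c), the first distance is $O(\xi+1/N)$ and the fourth is $O(h^\beta)$. By Lemma 2(a), the second is $O(\|\bar U\|_\infty)$. The third is bounded by Proposition 1. Thus
$$E\,d_K(\hat P_G,P_x)\lesssim h^\beta+(nh^p)^{-1/2}.\qquad∎$$

*Proof of Theorem 2.* Translate so that $\mu_x=0$, and let $Z_n=n_h^{1/2}(\hat P_G-P_x)$. For fixed $k$, Lyapunov's theorem shows that $n_h^{1/2}(\hat\mu,\hat C-C_x)$, restricted to $\mathcal T_k$, is asymptotically centered normal. A nonsingular Gaussian density is differentiable in $L^1$ with respect to its parameters. By the delta method, $B\mapsto Z_n(B_k)$ converges weakly in $\ell^\infty(\mathcal B)$ to a centered Gaussian process of finite rank.

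It therefore suffices to show that, for every $\varepsilon>0$,
$$\lim_{k\to\infty}\limsup_{n\to\infty}P\big\{\sup_B|Z_n(B)-Z_n(B_k)|>\varepsilon\big\}=0,\tag{13}$$
with outer probability where needed. Indeed, (13) gives asymptotic tightness of $Z_n$ and centered normal limits for its marginals. These imply weak convergence (van der Vaart & Wellner, 1996, Theorem 1.5.4).

The first and fourth differences in (12) are $o_p(N^{-1/2})$. The contribution of the third satisfies (13), by (7) and (10).

For the second, fix $\eta$ in Step 2 of Section A.3. Put $\ell^*=\sum_ae_a(\bar U)e_a$ and $f(t)=S(\delta_t,\ell^*)$, so that
$$\bar U(t)-f(t)=(Q\delta_t)(\bar U)-\Delta(\delta_t,\ell^*).$$
By (8) and Dudley's bound, the centered part of the first term has expected supremum $O(\eta^{1/2}N^{-1/2})$. Its mean is uniformly $o(N^{-1/2})$. The last term is uniformly $o_p(N^{-1/2})$, because the coefficients of $\ell^*$ are $O_p(N^{-1/2})$, while $\sup_{s,t}|\Delta(s,t)|=o_p(1)$ by (9) and regularity. By Lemma 2(a), replacing $\bar U$ with $f$ changes every band probability by at most $N^{-1/2}\{O_p(\eta^{1/2})+o_p(1)\}$.

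The density of $\mathcal G(f,S)$ with respect to $\mathcal G(0,S)$ is $\exp\{\ell^*(y)-S(\ell^*)/2\}$. For fixed $\eta$, its $L^2$ distance from 1 is $O_p(N^{-1/2})$. The Cauchy–Schwarz inequality and Lemma 2(b) give
$$\sup_B\big|\{\mathcal G(f,S)-\mathcal G(0,S)\}(1_B-1_{B_k})\big|\le2^{-k\alpha/8}O_p(N^{-1/2}).$$
Letting $n\to\infty$, then $k\to\infty$, and then $\eta\to0$ proves (13). ∎

### A.5 | Proposition 2 and the upper bounds in Theorem 3

*Proof of Proposition 2.* We may assume $\alpha\le2$. Let $\mathcal U$ consist of the pointwise suprema of nonempty subsets of the unit Hölder ball. By extension and mollification at scale $\eta^{1/\alpha}$, each function in this ball is within $O(\eta)$ of a function whose derivatives up to order two are $O(\lambda)$, where $\lambda=\eta^{1-2/\alpha}$. After a fixed multiple of $\lambda|t|^2$ is added, any supremum of such functions is convex, with supremum norm and Lipschitz constant $O(\lambda)$.

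Convex functions on $\mathcal T$ that are bounded by one and 1-Lipschitz have $\eta$-entropy $O(\eta^{-d/2})$ in the supremum norm (Bronshtein, 1976). Hence $\mathcal U$ has $\eta$-entropy $O\{(\lambda/\eta)^{d/2}\}=O(\eta^{-\gamma})$.

Let $\mathcal K=\{y:\|y\|_\alpha\le L\log\varepsilon^{-1}\}$, so that $P_z(\mathcal K^c)\le2\varepsilon$. For bands disjoint from $\mathcal K$, use the pair $(\emptyset,\mathcal K^c)$. For any other band, let $l^*$ and $u^*$ be the pointwise infimum and supremum of $B\cap\mathcal K$. Then
$$[l^*,u^*]\subset B\subset[l^*,u^*]\cup\mathcal K^c.$$
Both $u^*$ and $-l^*$ lie in $(L\log\varepsilon^{-1})\mathcal U$. Approximate them by elements $u'$ and $-l'$ of an $\varepsilon$-net of this set, and take
$$A^-=[l',u']^{-\varepsilon},\qquad A^+=[l',u']^\varepsilon\cup\mathcal K^c.$$
Assumption (A3) gives $P_z(A^+\setminus A^-)\lesssim\varepsilon$. ∎

*Proof of the upper bounds.* Condition on the design as in Section A.4, and put $\nu(A)=\sum_iw_i\{1_A(Y_i)-P_{X_i}(A)\}$. Let $A_j^\pm$ be the pair assigned to $B$ for $\varepsilon=2^{-j}$, with $A_0^\pm=\emptyset$, and let $b_j=(j2^j)^\gamma$. Since the weights are nonnegative,
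$$\nu(A_J^-)-O(2^{-J})\le\nu(B)\le\nu(A_J^+)+O(2^{-J}).$$
As $B$ varies, there are $\exp\{O(b_j)\}$ increments $\nu(A_j^\pm)-\nu(A_{j-1}^\pm)$. Each has variance $O(2^{-j}/N)$ and summands of size $O(1/N)$. By Bernstein's inequality,
$$E\sup_B|\nu(B)|\lesssim2^{-J}+\sum_{j=1}^J\big\{(2^{-j}b_j/N)^{1/2}+b_j/N\big\}.$$
Take $2^J\asymp N^{1/(1+\gamma)}$. The bound is then $O(N^{-1/2})$ if $\gamma<1$, and $O\{N^{-1/(1+\gamma)}(\log N)^{\gamma+1}\}$ otherwise. By (A3) and (11), the bias is at most $Lh^\beta$. Substituting $h=n^{-r/\beta}$ gives the result. ∎

### A.6 | The lower bounds

*The scalar rate.* Let $Y(t)\equiv\theta1\{|X-x|\le h\}+Z$, where $Z$ is standard normal and independent of $X$, $h=n^{-1/(2\beta+p)}$ and $\theta\in\{0,h^\beta\}$. Both models belong to $\mathfrak G$. Their targets are at distance $\gtrsim h^\beta$, and the Kullback–Leibler divergence between the two samples is $O(nh^{p+2\beta})=O(1)$. Le Cam's two-point bound (Tsybakov, 2009) gives $R_n(\mathfrak G)\gtrsim n^{-\beta/(2\beta+p)}$. This completes Theorem 1, and also Theorem 3 for $\gamma\le1$.

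*The case $\gamma>1$.* We remove small caps from a convex support, as in boundary estimation (Korostelev & Tsybakov, 1993). Let $\varepsilon=n^{-r}(\log n)^{-2}$ and $\lambda=\log\varepsilon^{-1}$. We first construct a log-concave law $Q_0$ and points $t_1,\dots,t_m$, with $m\gtrsim(\varepsilon\lambda)^{-\gamma}$, that have three properties.

(a) The norm $\|Y\|_\alpha$ has $\psi_1$ norm $O(1)$. Also $Y=Y^\circ-\zeta$, where the scalar $\zeta$ has conditional density at most one given $Y^\circ$.

(b) $Q_0\{\max_jY(t_j)>0\}\le\varepsilon$.

(c) The disjoint events $E_j=\{Y(t_j)>0,\ Y(t_k)\le0\text{ for }k\ne j\}$ satisfy $Q_0(E_j)\gtrsim\varepsilon/m$.

In both constructions below, the $t_j$ are the centers of a partition of $\mathcal T$ into $m$ equal cubes.

If $\alpha\le2$, take $m=\lfloor(\varepsilon\lambda)^{-1/\alpha}\rfloor^d$. Let $\phi_j$ be rescaled copies of a smooth bump, supported inside the cubes, with $\phi_j(t_j)=1$. Put
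$$Y=\varepsilon\sum_j(Z_j-\log m)\phi_j-\zeta,$$
where the $Z_j$ are standard exponential, $\zeta$ is uniform on $[0,1]$, and all are independent. This is an affine image of a log-concave vector. Since $\varepsilon m^{\alpha/d}\le1/\lambda$ and $\log m\lesssim\lambda$, we have $\|Y\|_\alpha\lesssim1+(\max_jZ_j-\log m)_+$, which gives (a). Given $\zeta$, the events $\{Y(t_j)>0\}$ are independent and have probability $m^{-1}e^{-\zeta/\varepsilon}$. This gives (b) and (c).

If $\alpha>2$, take $m=\lfloor(4\varepsilon)^{-1/2}\rfloor^d$. Let $(T,Z)$ be uniform on the convex set $\{(t,v):t\in\mathcal T,\ |t|^2\le v\le d+1\}$. With $\zeta=Z-|T|^2$, put
$$Y(t)=\varepsilon-|t|^2+2\langle T,t\rangle-Z=\varepsilon-|t-T|^2-\zeta.$$
This is again an affine image of a log-concave vector. Given $T$, the variable $\zeta$ is uniform on an interval that starts at zero and has length at least one. This gives (a) and (b). The event $E_j$ contains $\{|T-t_j|^2\le\varepsilon/4,\ \zeta\le\varepsilon/4\}$, which gives (c).

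For $J\subset\{1,\dots,m\}$, define the band $A_J=\{y:y(t_j)\le0\text{ for }j\in J\}$ and the log-concave law $Q_J=Q_0(\cdot\mid A_J)$. Let $h^\beta=\varepsilon\lambda^2$. In model $J$, set $P_z=Q_J$ if $|z-x|\le h$, and $P_z=Q_0$ otherwise.

We check that these models lie in $\mathfrak L$. By (b), the density $f_J=dQ_J/dQ_0$ satisfies
$$f_J\le2,\qquad|f_J-1|\le2\varepsilon+1_{A_J^c}.$$
With (a), this shows that every $Y(t)$ has density at most 2, that (A1) holds, and that $P_z(B^\eta\setminus B)\le4\eta$ for all $\eta>0$. The total variation distance between $Q_J$ and $Q_0$ is at most $\varepsilon\le h^\beta$, which gives the rest of (A3).

For (A2), let $F=\ell(Y-\mu_x)$ and $v^2=E_{Q_0}F^2$. A real log-concave variable satisfies $\|F\|_{L^s}\lesssim s\|F\|_{L^2}$ for $s\ge2$ (Borell, 1974). Hölder's inequality with exponent $\lambda$ therefore gives
$$|E_{Q_J}F^j-E_{Q_0}F^j|\lesssim\lambda^2\varepsilon^{1-1/\lambda}v^j\lesssim h^\beta v^j,\qquad j=1,2.$$
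The case $j=2$ shows that $v^2\le2C_x(\ell)$ for large $n$, and (A2) follows.

We have $Q_J(A_J)=1$, whereas $E_j\subset A_{J'}\setminus A_J$ for every $j\in J\setminus J'$. By (c) and symmetry,
$$d_K(Q_J,Q_{J'})\gtrsim\varepsilon|J\triangle J'|/m.$$
The Varshamov–Gilbert lemma provides at least $2^{m/8}$ sets with pairwise $|J\triangle J'|\ge m/8$. The divergence of each sample law from that of the model $P_z\equiv Q_0$ is $O(nh^p\varepsilon)$, and
$$nh^p\varepsilon/m\lesssim n\varepsilon^{1/r}\lambda^{2p/\beta+\gamma}\lesssim(\log n)^{-2-\gamma}\to0.$$
Fano's inequality (Tsybakov, 2009) now gives $R_n(\mathfrak L)\gtrsim\varepsilon$. ∎

### A.7 | Proof of Theorem 4

The coverage statements follow from the definition of $D_n$, as does the bound $W(\hat P,q)\le W(P_x,q+D_n)$.

By (A1), some band $B'$ of width $O(1)$ has probability at least $q'=(1+q)/2$. Let $B$ be any band with bounded measurable limits and $P_x(B)\ge q$. Combine the limits of $B$ and $B'$ with weights $1-\theta$ and $\theta$, where
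$$\theta=\frac{\log(1+D_n/q)}{\log(q'/q)}\in[0,1].$$
The resulting band contains $(1-\theta)B+\theta B'$. By log-concavity, its probability is at least $q^{1-\theta}(q')^\theta=q+D_n$. Its width is at most $|B|+O(D_n)$. Taking the infimum over $B$ completes the proof. ∎
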